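# Borrowing Networks: Rethinking the Cost of Anonymity in Dynamic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We present borrowing networks: pairs of anonymous dynamic networks of different sizes that spread information in a constant number of rounds, yet cannot be told apart for a linear number of rounds. They determine the cost of deterministic counting at constant dynamic diameter, which was known only to lie between $\Omega(\log n)$ and $O(n)$ rounds. The cost is $\Theta(n)$, even with a unique leader and unbounded messages. With parallel links, counting takes $\log_2 n\pm O(1)$ rounds at dynamic diameter 1 and $\Theta(n)$ rounds from dynamic diameter 2 on. For simple graphs, the linear bound holds from dynamic diameter 4 on, even if agents learn their degrees before sending. At bounded degree and logarithmic dynamic diameter, $\Omega(n/\log n)$ rounds are necessary. The constructions come from treating the ratio of two populations as the unknown of a balance equation, with no sign constraint on the solutions.

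## 1. Introduction

A basic task in a dynamic network is counting, where agents whose links change in every round must find out how many they are (Kuhn et al., 2010). With unique identifiers, its cost is governed by the *dynamic diameter* $d$, the time that flooding needs to reach everyone. If $d$ is known, the agents flood their identifiers for $d$ rounds and count them.

Anonymous agents cannot do this, and they need a leader to count at all (Michail et al., 2013). Kowalski & Mosteiro (2020) give the first polynomial-time algorithm. Di Luna & Viglietta (2022) introduce history trees, count in $3n-2$ rounds, and prove a lower bound of roughly $2n$. Di Luna & Viglietta (2026) lower the upper bound to $2n-1$.

The networks behind the linear lower bound, however, have linear dynamic diameter, so they are slow for agents with identifiers too. To isolate the cost of anonymity, Di Luna & Baldoni (2015) study networks of *constant* dynamic diameter and show that counting needs $\Omega(\log n)$ rounds there. To our knowledge, this is still the best lower bound for unrestricted messages, and the best upper bound is still linear. In particular, an algorithm with running time $\mathrm{poly}(d,\log n)$ has not been ruled out.

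In this paper, we close this exponential gap. The following bounds concern undirected networks that have a unique leader and are connected in every round.

| Graphs | Dynamic diameter at most | Rounds | Result |
|---|---|---|---|
| multigraphs | $1$ | $\log_2 n\pm O(1)$ | Theorem 1 |
| multigraphs | any $d\ge 2$ | $\Theta(n)$ | Theorem 2 |
| simple | any $d\ge 4$ | $\Theta(n)$ | Theorem 3 |
| simple, bounded degree | $O(\log n)$ | $\Omega(n/\log n)$ | Theorem 4 |

Our starting point is an idea from off-policy reinforcement learning. In GradientDICE, Zhang et al. (2020) characterize a density ratio by a linear balance equation and one normalization. They drop the sign constraint on the unknown and obtain uniqueness from the Perron–Frobenius theorem. We apply this to the ratio between the populations of two indistinguishable networks, with the leader as the normalization. The uniqueness argument then fails at only one kind of event: a group of agents splits into parts on which a signed solution has opposite signs. We show how to produce the required splits in every round while using up only a constant number of agents.

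## 2. Background

A *network* is a sequence $G=(G_t)_{t\ge1}$ of undirected multigraphs without loops on a finite set of agents. It is *connected* or *simple* if every $G_t$ is. Each agent has an input, which includes a leader flag and determines its initial state.

In round $t$, every agent sends one message, determined by its state, over all its links in $G_t$. It then updates its state from the multiset of messages received, one per link. All agents run the same deterministic algorithm, with no limit on memory or message size. With a *degree oracle*, the message may also depend on the sender's degree in $G_t$. There is no oracle unless we say so.

In *flooding*, one agent is informed at the start, and in each round all neighbors of previously informed agents become informed. The dynamic diameter is at most $d$ if flooding informs everyone within $d$ rounds, for every source and every starting round.

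Counting on a class of networks *takes $T$ rounds* if $T$ is the least number for which some algorithm has the following property. In every network of the class with at most $n$ agents, every agent outputs the number of agents at the end of every round $t\ge T$. The algorithm may depend on $n$ and on the class, and it need not halt. Our lower bounds therefore cover terminating algorithms as well. We use one known upper bound.

**Lemma 1.** (Di Luna & Viglietta, 2023) *Suppose the number $\ell\ge1$ of leaders is known, and the links of any $k$ consecutive rounds together connect the agents. Then counting takes at most $k(2n-2)$ rounds.*

We may take $k=1$ for connected networks, and $k=d$ for all networks of dynamic diameter at most $d$.

A *layout* of depth $N$ is a forest of *cells* with levels $\mathcal C_0,\dots,\mathcal C_N$. It comes with an input for each root in $\mathcal C_0$ and an integer $m_t(c,v)$ for all $c\in\mathcal C_t$ and $v\in\mathcal C_{t-1}$. We write $c\prec v$ if $c$ is a child of $v$. A network *realizes* the layout if every level indexes a partition of its agents into nonempty sets such that:

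- each cell above level $N$ is the union of its children;
- each agent has the input of its root;
- in $G_t$, each agent of $c\in\mathcal C_t$ has exactly $m_t(c,v)$ links to agents of $v\in\mathcal C_{t-1}$.

A history tree is the layout whose cells are the classes of agents with equal histories. We allow finer partitions too. Two networks that realize the same layout of depth $N$ are *$N$-twins*.

**Lemma 2.** *In $N$-twins, the state of an agent after round $t\le N$ depends only on its cell in $\mathcal C_t$, and not on the network. This also holds with a degree oracle if siblings always have the same degree $\sum_v m_t(c,v)$.*

*Proof.* The claim holds for $t=0$. If it holds for $t-1$, the message sent in round $t$ depends only on the sender's cell in $\mathcal C_{t-1}$. With an oracle, this uses the condition on siblings. The cell $c\in\mathcal C_t$ of an agent then determines both its previous state and, through $m_t(c,\cdot)$, the multiset it receives. ∎

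Hence counting takes at least $N+1$ rounds on any class that contains $N$-twins of different sizes, both at most $n$.

For twins $G,G'$, let $a(c)$ and $a'(c)$ be the numbers of agents in the cell $c$. We call $s(c)\doteq(a(c),a'(c))$ the *size* of $c$, and $\tau(c)\doteq a'(c)/a(c)$ its *density ratio*. Both $z=a$ and $z=a'$ satisfy the *balance equations*

$$z(v)=\sum_{c\prec v}z(c), \tag{1}$$

$$\sum_{c\prec u}m_t(c,v)\,z(c)=\sum_{c\prec v}m_t(c,u)\,z(c), \tag{2}$$

for all $u,v\in\mathcal C_{t-1}$ and $1\le t\le N$. Equation (2) counts the links between $u$ and $v$ from both sides, as in Di Luna & Viglietta (2022).

## 3. Obstacles to a Linear Lower Bound

### 3.1. Use of Nonnegative Differences

The natural way to build twins is to hide extra agents in one cell, so that $a'-a\ge0$ everywhere. The linear lower bound of Di Luna & Viglietta (2022) starts in this way. The following Perron–Frobenius type argument shows that such twins cannot outlast the dynamic diameter.

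**Lemma 3.** *Let a network of dynamic diameter at most $d$ realize a layout, and let $z$ be any real solution of (1) and (2). Suppose $z\le0$ at some cell of level $t$ and $z>0$ at some cell of level $t+d$. Then in one of the rounds $t+1,\dots,t+d$, some cell has both a child with $z>0$ and a child with $z<0$.*

*Proof.* Suppose not. By (1), in these rounds all children of a cell with $z\le0$ have $z\le0$, and all children of a cell with $z>0$ have $z\ge0$.

Consider one such round $r$, a cell $u$ with $z(u)\le0$, and a cell $c\prec v$ with $m_r(c,u)>0$. If $z(v)\le0$, then $z(c)\le0$. If $z(v)>0$, the left side of (2) is nonpositive and every term on the right is nonnegative, so $z(c)=0$.

Thus flooding that starts in a cell with $z\le0$ reaches only cells with $z\le0$. But it reaches every cell of level $t+d$, a contradiction. ∎

**Proposition 1.** *Let $G,G'$ be $N$-twins, and let $G$ have dynamic diameter at most $d$. If $\tau$ is not constant on $\mathcal C_t$ and $t+d\le N$, then*

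$$\min_{\mathcal C_{t+d}}\tau<\min_{\mathcal C_t}\tau,\qquad \max_{\mathcal C_{t+d}}\tau>\max_{\mathcal C_t}\tau .$$

*Proof.* Let $\theta\doteq\min_{\mathcal C_t}\tau$ and $z\doteq a'-\theta a$. At level $t$, $z$ is zero at one cell and positive at another. By (1), a cell with $z\ne0$ has a descendant of the same sign at every later level. Lemma 3 therefore applies and gives a cell with $z<0$, which has a descendant with $z<0$ at level $t+d$. For the maximum, use $\theta\doteq\max_{\mathcal C_t}\tau$ and $z\doteq\theta a-a'$. ∎

With a unique leader, $\tau=1$ on the leader's cell. If the twins have different sizes and $N\ge d$, some cell of level $d$ therefore has $\tau<1$ and another has $\tau>1$.

In short, *at small dynamic diameter the difference $a'-a$ must take both signs, and the range of the density ratio must keep widening at both ends.*

### 3.2. Use of a Common Neighbor

Di Luna & Baldoni (2015) do use a signed kernel vector of a linear system. In their networks, the agents to be counted report in every round to a few relays next to the leader. Such reporting makes sign changes expensive. This is easiest to see at dynamic diameter 1, where every two agents share at least one link in every round.

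**Theorem 1.** *Let $n\ge3$. On networks with a unique leader and dynamic diameter 1, counting takes between $\lceil\log_2 n\rceil-1$ and $\lceil\log_2 n\rceil+1$ rounds.*

*Proof of the upper bound.* The agents send their full histories. After round $t+1$, each agent has seen every history of length $t$, so it knows the history tree up to level $t$. It solves (1) and (2) over the reals, with $z=1$ on the leader's cell and no sign constraint.

Let $\delta$ be the difference of two solutions. It vanishes on all cells of the leader. Taking $u$ in (2) to be the leader's cell gives, for every other cell $v$,

$$\sum_{c\prec v}m_r(c,u)\,\delta(c)=0,$$

and all the coefficients are positive. So if $\delta(v)\ne0$, then $\delta$ is nonzero on at least two children of $v$. If $\delta$ is nonzero anywhere on level 0, it follows that $|\mathcal C_t|\ge2^t+1$.

Consequently, once $|\mathcal C_t|\le2^t$, every solution agrees with the true cell sizes on level 0, and the agents output their sum. This happens by $t=\lceil\log_2n\rceil$. ∎

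The lower bound is proved in Appendix A.1. The upper bound shows that *if every ambiguous cell touches the leader in every round, the number of ambiguous cells doubles, and the agents run out in logarithmic time.*

## 4. Borrowing Networks

Section 3 asks for twins in which the extreme ratios keep moving while almost no cell splits. We let only two cells split, the *reservoirs* $P$ and $Q$. Fix two size vectors $x,y$, where $y$ has the larger ratio. The reservoir $P$ starts as a multiple of $y$ but gives away cells of size $x$, and $Q$ does the opposite. After $t$ rounds, their sizes are

$$py-tx\qquad\text{and}\qquad qx-ty .$$

The coefficient $-t$ is a debt. It causes no harm, because the balance equations are linear and only the resulting numbers of agents must be positive. It also pushes the two ratios outward, as Proposition 1 requires. To link $P$ with a cell of size $y$, we cancel the debt by giving weight $t$ to the cell that $P$ is giving away in that round.

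The next lemma turns such identities into links.

**Lemma 4.** *Fix a forest of cells and their sizes.*

*(a) Let $u\ne v$ be cells of level $t-1$. Let $w$ be nonnegative integer weights on their children such that*

$$\sum_{c\prec u}w(c)s(c)=\sum_{c\prec v}w(c)s(c)\ne0. \tag{3}$$

*Then $u$ and $v$ can be linked in round $t$ so that each agent's number of links to the other cell depends only on its child cell and not on the network. Any two agents of positive weight on opposite sides are adjacent.*

*(b) A cell with at least two agents in each network can be made a clique in which all agents of both networks have the same degree.*

*Proof.* (a) Let $(W,W')$ be the common value in (3). Between an agent of $c\prec u$ and an agent of $e\prec v$, put $W'w(c)w(e)$ links in $G$ and $Ww(c)w(e)$ links in $G'$. In both networks, an agent of weight $w$ has $WW'w$ links to the other cell.

(b) For a cell of size $(k,k')$, give every pair $k'-1$ links in $G$ and $k-1$ links in $G'$. ∎

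Now let $x\doteq(1,1)$ and $y\doteq(1,2)$. Fix $N\ge1$ and nonnegative integers $p,p',q,q'$ with

$$p-p'>N,\qquad q-2q'>2N. \tag{4}$$

Level 0 consists of $P_0$, $Q_0$, and any number of further cells of size $x$ or $y$. In round $t\le N$, the cell $P_{t-1}$ splits into $P_t$ and $X_t$, and $Q_{t-1}$ splits into $Q_t$ and $Y_t$. Every other cell has a single child, which keeps its name. The sizes are

$$s(P_t)=py-(p'+t)x,\quad s(X_t)=x,\quad s(Q_t)=qx-(q'+t)y,\quad s(Y_t)=y .$$

By (4), they are all positive. In round $t$, the *old $x$-cells* are the further initial cells of size $x$ and the cells $X_j$ with $j<t$. Old $y$-cells are defined in the same way.

In round $t$, we make $P_{t-1}$ and $Q_{t-1}$ cliques by Lemma 4(b). We also apply Lemma 4(a) to each of the following pairs.

| Pair of cells | Identity (3) |
|---|---|
| two old $x$-cells | $x=x$ |
| two old $y$-cells | $y=y$ |
| an old $x$-cell and $P_{t-1}$ | $x=s(X_t)$ |
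| an old $y$-cell and $Q_{t-1}$ | $y=s(Y_t)$ |
| an old $y$-cell and $P_{t-1}$ | $py=s(P_t)+(p'+t)\,s(X_t)$ |
| an old $x$-cell and $Q_{t-1}$ | $qx=s(Q_t)+(q'+t)\,s(Y_t)$ |
| $P_{t-1}$ and $Q_{t-1}$ | $s(P_t)+(p'+t+q)\,s(X_t)=s(Q_t)+(q'+t+p)\,s(Y_t)$ |

Both sides of the last identity equal $py+qx$. After round $N$, both networks are complete graphs.

**Proposition 2.** *For any assignment of inputs to the cells of level 0, these two networks are connected $N$-twins of dynamic diameter at most 2.*

*Proof.* By Lemma 4, they realize the same layout. In round $t\le N$, every agent of $X_t\cup Y_t$ is adjacent to all other agents. So the graph is connected, and flooding that starts in round $t$ informs all of $X_t\cup Y_t$ in that round.

If $t+1\le N$, these two cells are old in round $t+1$. Then $X_t$ informs the other old $x$-cells and all of $Q_t$, while $Y_t$ informs the other old $y$-cells and all of $P_t$. This covers every cell of level $t$. If $t+1>N$, the graph in round $t+1$ is complete. ∎

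### 4.1. Round Complexity Analysis

**Theorem 2.** *Let $d\ge2$. Consider connected networks of dynamic diameter at most $d$, with a unique leader unless stated otherwise.*

*(a) For $n\ge8$, counting takes at least $\lfloor n/4\rfloor$ and at most $2n-2$ rounds.*

*(b) For $\rho\ge1$ and $n\ge8\rho$, outputting a value between the number of agents and $\rho$ times that number takes at least $\lfloor n/(4\rho)\rfloor$ rounds.*

*(c) Suppose the number of agents is known to equal $n\ge8$, a multiple of 4. Estimating the average of binary inputs with error less than $1/8$ takes at least $n/4$ rounds.*

*(d) For $n\ge14$ and any known number $1\le\ell<n$ of leaders, deciding whether there are $n$ or $n+1$ agents takes more than $\lfloor(n-6)/8\rfloor$ rounds.*

*(e) If individual rounds need not be connected, counting takes $\Theta(dn)$ rounds, with absolute constants, for $n\ge8$.*

*Proof.* The upper bounds follow from Lemma 1. For the lower bounds, we combine Lemma 2 with Proposition 2.

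For (a) and (b), take $(p,p',q,q')=(N+1+k,\;k,\;2N+1,\;0)$ with $k\ge0$, and one further cell of size $x$ as the leader. The twins have $3N+3$ and $4N+4+k$ agents. Let $N+1\doteq\lfloor n/(4\rho)\rfloor$ and choose $k$ so that the second number is $n$. Then $\rho(3N+3)<n$, so no output is valid in both networks. This proves (b), and $\rho=1$ gives (a).

For (c), take $(p,p',q,q')=(N+1,\;0,\;4N+3,\;N+1)$. Then

$$s(P_0)=(N+1,\,2N+2),\qquad s(Q_0)=(3N+2,\,2N+1),$$

so $P_0\cup Q_0$ has $4N+3$ agents in both networks. With the leader, both have $n=4N+4$ agents. Give input 1 to $P_0$ and input 0 to everyone else. The averages are $1/4$ and $1/2$.

For (d), keep the reservoirs of (c), with $N\doteq\lfloor(n-6)/8\rfloor$. As further cells, take one cell of size $y$ and $n-4N-4\ge4N+2$ cells of size $x$. The twins have $n$ and $n+1$ agents. If $\ell\le4N+2$, the leaders are $\ell$ of the cells of size $x$. Otherwise, they are $P_0\cup Q_0$ and $\ell-4N-3$ of those cells.

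For (e), insert $\lfloor d/2\rfloor-1$ empty rounds before every round of the twins in (a). Any $d$ consecutive rounds now contain two consecutive original rounds, and the networks are $\lfloor d/2\rfloor N$-twins. ∎

**Remark 1.** Theorems 1 and 2 determine the order of the counting time for multigraphs at every dynamic diameter. With identifiers, each task in Theorem 2 takes at most $d$ rounds.

### 4.2. Simple Graph Analysis

Lemma 4 uses parallel links, and it gives $X_t$ and $Y_t$ degrees that an oracle could reveal. We remove both features by adding two large cells $A$ and $B$ that never split.

**Theorem 3.** *For every $N\ge1$, there are simple connected $N$-twins with a unique leader, with $48N+1$ and $60N+1$ agents, and with dynamic diameter at most 4. Siblings in their layout have equal degrees. Consequently, for $d\ge4$ and $n\ge61$, counting on simple connected networks with a unique leader and dynamic diameter at most $d$ takes at least $n/60$ rounds, even with a degree oracle.*

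*Proof.* **Cells.** Let $x\doteq(1,1)$, $y\doteq(2,3)$, and $K\doteq4N$. Level 0 consists of the leader $X_0$ and the cells $A,B,P_0,Q_0$. The reservoirs split as before. The sizes are $s(X_t)=x$, $s(Y_t)=y$, and

$$\begin{aligned}
s(A)&=3Kx=(3K,3K), & s(Q_t)&=3Kx-ty=(3K-2t,\;3K-3t),\\
s(B)&=Ky=(2K,3K), & s(P_t)&=2Ky-tx=(4K-t,\;6K-t).
\end{aligned}$$

The totals are $12K+1$ and $15K+1$. Below, $|\cdot|$ denotes the number of agents in whichever network is being described. We identify $B$ with $\mathbb Z/|B|\mathbb Z$, and we note that $|B|$ is even.

**Links.** In round $t\le N$, both networks follow the same five rules.

1. $A$ is a clique, and all its agents are adjacent to $X_0,\dots,X_t$.
2. Two distinct agents of $B$ are adjacent if their cyclic distance is less than $K$. For $1\le j\le t$ and $0\le i<|Y_j|$, agent $i$ of $Y_j$ is adjacent to the arc $\{iK,\dots,iK+2K-1\}$ of $B$.
3. Each agent of $A$ has one neighbor in $Q_{t-1}$. Each agent of $Q_t$ is used once and each agent of $Y_t$ is used $t$ times. This is possible because $|A|=|Q_t|+t|Y_t|$.
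4. $X_t$ is adjacent to $t$ agents of $B$, which include $0$ and $|B|/2$ if $t\ge2$. Each agent of $P_t$ has one neighbor in $B$, chosen so that every agent of $B$ has two neighbors in $P_{t-1}$. This is possible because $2|B|=|P_t|+t$.
5. $P_t$ carries a simple $(3K+t-1)$-regular graph, and $Q_t$ carries a simple $(2K+t-1)$-regular graph.

The graphs in rule 5 exist. Since $4t\le K$, each degree is less than the number of vertices. For odd $t$ the degrees are even, and for even $t$ the numbers of vertices are even. After round $N$, both networks are complete graphs.

All these graphs are simple. In both networks, the nonzero link counts are as follows.

| Agent of | Numbers of neighbors in the cells of level $t-1$ |
|---|---|
| $A$ | $3K-1$ in $A$; one in each of $P_{t-1}$, $Q_{t-1}$, and $X_j$ for $j<t$ |
| $B$ | $2K-2$ in $B$; two in each of $P_{t-1}$, $Q_{t-1}$, and $Y_j$ for $j<t$ |
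| $X_j$, $j<t$ | $3K$ in $A$ |
| $Y_j$, $j<t$ | $2K$ in $B$ |
| $X_t$ | $3K$ in $A$; $t$ in $B$ |
| $P_t$ | $3K+t-1$ in $P_{t-1}$; one in $B$ |
| $Y_t$ | $2K$ in $B$; $t$ in $A$ |
| $Q_t$ | $2K+t-1$ in $Q_{t-1}$; one in $A$ |

So the networks are $N$-twins. The siblings $X_t,P_t$ have degree $3K+t$, and the siblings $Y_t,Q_t$ have degree $2K+t$.

The sets $A$ and $B$ induce connected graphs, $X_t$ has neighbors in both, and every agent has a neighbor in $A\cup B$. Thus every round is connected.

**Dynamic diameter.** Consider flooding from round $t$. If $t+3>N$, the graph in round $t+3$ is complete. Otherwise, it suffices to inform all of $A\cup B$ by the end of round $t+2$.

Call an arc of $B$ *long* if it has at least $2K-1$ agents. Since $2K-1>|B|/2$, any two long arcs meet, and every long arc contains $0$ or $|B|/2$. The closed neighborhood of each agent of $B$ contains a long arc. Hence, if a long arc is informed before a round $r$ with $2\le r\le N$, then $B$ and $X_r$ are informed after it.

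Next, a source in $P_t$ informs all of $P_{t+1}$ by the end of round $t+1$. Indeed, the source's closed neighborhood in round $t$ and the target's closed neighborhood in round $t+1$ each contain more than half of $P_t$, by rule 5. In the same way, a source in $Q_t$ informs all of $Q_{t+1}$ by then.

The following table covers all sources. It lists sets that are informed at the end of each round.

| Source in | Round $t$ | Round $t+1$ | Round $t+2$ |
|---|---|---|---|
| $A\cup X_0\cup\dots\cup X_t$ | $A$ | $Y_{t+1}$ | $B$ |
| $B\cup Y_1\cup\dots\cup Y_t$ | a long arc | $B$ and $X_{t+1}$ | $A$ |
| $P_t$ | an agent of $B$ | a long arc and $X_{t+2}\subseteq P_{t+1}$ | $B$ and $A$ |
| $Q_t$ | an agent of $A$ | $A$ and $Y_{t+2}\subseteq Q_{t+1}$ | $B$ |

So the dynamic diameter is at most 4. Lemma 2 with $N\doteq\lfloor(n-1)/60\rfloor$ gives the last claim. ∎

**Remark 2.** Give input 1 to $B\cup P_0$ and input 0 to everyone else. The average is below $1/2$ in one twin and above $0.59$ in the other. So on these simple networks, no deterministic anonymous averaging rule reaches error $1/25$ in $o(n)$ rounds, even if its messages depend on the current degrees.

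### 4.3. Bounded Degree Analysis

The constructions above cancel a debt of $t$ through agents of degree at least $t$. One might hope that a degree bound restores fast counting. At bounded degree, the dynamic diameter is $\Omega(\log n)$. We show that counting is almost linear even at this smallest possible order.

**Theorem 4.** *For every $L\ge1$, there are simple connected $2^L$-twins with a unique leader, maximum degree at most 17, and dynamic diameter $O(L)$. They have $16k+1$ and $24k+1$ agents, where $k=\Theta(L2^L)$. Consequently, counting takes $\Omega(n/\log n)$ rounds at bounded degree and dynamic diameter $O(\log n)$.*

The proof is in Appendix A.2. It replaces each reservoir by a tower of reservoirs whose sizes double from one floor to the next. The debts also double, up to an additive constant, so adjacent floors can be linked with bounded weights. Every floor gives away one cell per round, which accounts for the logarithmic loss.

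## 5. Related Work

Indistinguishability arguments like Lemma 2 go back to Angluin (1980). History trees and equations (1) and (2) are due to Di Luna & Viglietta (2022). Viglietta (2024) applies the Perron–Frobenius theorem to a level where no class splits, and so recovers class sizes in directed networks. Lemma 3 allows splits and identifies those that can keep a second solution alive.

The closest work is Di Luna & Baldoni (2015). The question of counting at constant dynamic diameter is theirs, as is the use of a signed kernel vector to obtain a lower bound. The lower bound in Theorem 1 adapts their approach. The reservoirs, and the linear bounds they give, are new here.

Other polynomial lower bounds for networks of small diameter rely on limited bandwidth (Kuhn & Oshman, 2011; Yu et al., 2018). Blanc et al. (2026) prove a lower bound for anonymous dynamic networks with one-bit messages. By contrast, our bounds allow messages of any size, and they hold when bounds on the dynamic diameter and on the number of agents are known.

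## 6. Conclusion

We have shown that fast flooding does not give anonymous agents fast counting or averaging. At constant dynamic diameter, where identifiers give constant time, counting takes $\Theta(n)$ rounds. The argument studies signed solutions of the balance equations and realizes one of them with two reservoirs. Two finer questions remain open: the counting time for simple graphs of dynamic diameter 2 or 3, and whether the logarithmic loss in Theorem 4 is necessary.

## References

Angluin, D. Local and global properties in networks of processors. In *STOC*, 1980.

Blanc, T., Di Luna, G. A., and Viglietta, G. Computing in anonymous dynamic networks with one-bit communications. arXiv:2607.08358, 2026.

Bollobás, B. The isoperimetric number of random regular graphs. *European Journal of Combinatorics*, 1988.

Di Luna, G. A. and Baldoni, R. Brief announcement: Investigating the cost of anonymity on dynamic networks. In *PODC*, 2015.

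Di Luna, G. A. and Viglietta, G. Computing in anonymous dynamic networks is linear. In *FOCS*, 2022. arXiv:2204.02128.

Di Luna, G. A. and Viglietta, G. Optimal computation in anonymous dynamic networks. arXiv:2207.08061. Preliminary version in *DISC*, 2023.

Di Luna, G. A. and Viglietta, G. Computation in anonymous directed dynamic networks: Exact worst-case termination time and network-wise intractability. arXiv:2611.01761, 2026.

Kowalski, D. R. and Mosteiro, M. A. Polynomial counting in anonymous dynamic networks with applications to anonymous dynamic algebraic computations. *Journal of the ACM*, 2020.

Kuhn, F. and Oshman, R. The complexity of data aggregation in directed networks. In *DISC*, 2011.

Kuhn, F., Lynch, N., and Oshman, R. Distributed computation in dynamic networks. In *STOC*, 2010.

Michail, O., Chatzigiannakis, I., and Spirakis, P. G. Naming and counting in anonymous unknown dynamic networks. In *SSS*, 2013.

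Viglietta, G. History trees and their applications. arXiv:2404.02673, 2024.

Yu, H., Zhao, Y., and Jahja, I. The cost of unknown diameter in dynamic networks. *Journal of the ACM*, 2018.

Zhang, S., Liu, B., and Whiteson, S. GradientDICE: Rethinking generalized offline estimation of stationary values. In *ICML*, 2020.

## A. Proofs

### A.1. Proof of the Lower Bound in Theorem 1

The forest consists of a path of cells of size $(1,1)$ for the leader and a complete binary tree of depth $N$. Label the root of the tree 1. A cell with label $k$ gets children with labels $k+\operatorname{sgn}k$ and $-\operatorname{sgn}k$.

A leaf with label $k$ has size $(1,1+k)$ if $k>0$, and size $(1-k,1)$ if $k<0$. The other sizes are given by summing over children. Every label then equals $a'-a$.

Each of the $2^N-1$ splits adds 1 to the sum of the positive labels and subtracts 1 from the sum of the negative labels. So the root has size $(2^{N+1}-1,\,2^{N+1})$, and the networks have $2^{N+1}$ and $2^{N+1}+1$ agents.

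The two children of an inner cell have labels of opposite signs. Hence a combination of their sizes with positive integer weights is a multiple of $(1,1)$. The same holds for the leader's single child. After scaling these weights, (3) holds with positive weights for every pair of cells of a level $t-1<N$. We link all such pairs by Lemma 4(a).

Every inner cell of the tree has at least two agents in each network, and we make it a clique by Lemma 4(b). After round $N$, we use complete graphs. This gives $N$-twins of dynamic diameter 1. Taking $N+1=\lfloor\log_2(n-1)\rfloor=\lceil\log_2n\rceil-1$ completes the proof. ∎

### A.2. Proof of Theorem 4

We use the existence of cubic expanders (Bollobás, 1988). There is an $\alpha>0$ such that, for every even $m\ge4$, some simple 3-regular graph on $m$ vertices has the following property: every vertex set $S$ has at least $\alpha\min(|S|,m-|S|)$ neighbors outside $S$.

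**Sparse links.** Suppose (3) holds with weights at most 8, and every child of the second cell has at least 8 agents in each network. Give each agent as many ports as its weight. On the first side, list the ports agent by agent. On the second side, take the children in turn, and run $w(c)$ times through the agents of the child $c$ in a fixed order. Join the ports in equal positions.

Two ports of one agent are at most 7 apart in the first list and at least 8 apart in the second. So there are no parallel links, and each agent gets as many links as its weight. We call this *joining* the two cells. If one cell is entirely informed before the round, all agents of positive weight in the other are informed after it.

**Cells.** Let $N\doteq2^L$, $x\doteq(8,8)$, and $y\doteq(8,16)$. The leader is a cell of size $(1,1)$. For $u\in\{x,y\}$, the *$u$-lane* is a list of cells of size $u$ that never split. Initially it holds one cell, its *root*.

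For each $(u,v)\in\{(x,y),(y,x)\}$, there is a *tower* with floors $i=0,\dots,L$. Floor $i$ has $2^{L-i}$ reservoirs. A reservoir on floor $i$ with *debt* $j$ has size

$$7\cdot2^i\,u-j\,v,$$

and its initial debt is $2(2^i-1)$.

Each floor keeps its reservoirs in two stacks, one of them initially empty. In each round, one reservoir per floor is *active*. It moves from the top of the source stack to the top of the other stack, and it splits off a *piece* of size $v$. Its *remainder* continues as the same reservoir, with debt increased by 1. The piece is appended to the $v$-lane at the end of the round. When the source stack is empty, the stacks exchange roles. The single reservoir on floor $L$, which we call the *summit*, is active in every round.

Define

$$e_i(t)\doteq2(2^i-1)+\lceil t\,2^{i-L}\rceil .$$

Just before round $t\le N$, the debts on floor $i$ are $e_i(t)-1$ in the source stack and $e_i(t)$ in the other stack. All debts are below $3\cdot2^i$, and $7u-3v\ge(8,8)$ coordinatewise. So every cell other than the leader has a positive multiple of 8 agents.

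The two towers are symmetric in $x$ and $y$. The total size is therefore $(1,1)+k(x+y)$ for an integer $k$ with

$$5N(L+1)\le k\le7N(L+1)+1 .$$

This gives the stated numbers of agents.

**Links.** In round $t\le N$, each cell of level $t-1$ other than the leader carries a cubic expander. In addition, we join the following pairs of cells.

1. In each lane and each stack, position $r\ge2$ is joined to position $\lfloor r/2\rfloor$. Positions are counted from the root or the bottom. The active reservoir counts as the top element of both stacks of its floor. All weights are 1, except that its piece has weight 0 in the stack it is entering.
2. The active reservoir on floor $i+1$ is joined to the reservoirs on floor $i$ that are active in rounds $t-1$ and $t+1$. Rounds outside $\{1,\dots,N\}$ are ignored, and a repeated pair is joined once.
3. The active reservoir on floor 0 has size $7u$ before the round. It is joined, with weight 1 on both children, to the root of the $u$-lane, which has weight 7.
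4. The summit is joined to the root of the $v$-lane. The piece and the root have weight 1, and the remainder has weight 0.
5. The leader, with weight 8, is joined to the root of the $x$-lane, with weight 1.

It remains to give the weights in rule 2. Let $j\in\{e_i(t)-1,e_i(t)\}$ be the debt of the lower reservoir before the round. We use

$$2\,(7\cdot2^iu-jv)=\big(7\cdot2^{i+1}u-e_{i+1}(t)\,v\big)+\big(e_{i+1}(t)-2j\big)\,v .$$

All children of the lower reservoir have weight 2. The upper remainder has weight 1, and the upper piece has weight $e_{i+1}(t)-2j$. Since $e_{i+1}(t)-2e_i(t)\in\{1,2\}$, this last weight lies in $\{1,2,3,4\}$.

After round $N$, each network is a fixed balanced binary tree.

No pair of cells is joined twice, so the graphs are simple. The link counts depend only on the cells, so the networks are $N$-twins.

A reservoir agent has 3 links inside its cell, at most 3 from rule 1, at most $2+8$ from rule 2, and at most 1 from rules 3 and 4. A lane agent has at most $3+3+7+1+1$ links, and the leader has 8. Thus all degrees are at most 17.

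Each cell of level $t-1$ is connected. Rule 1 connects each lane and each floor, and rule 2 connects the floors of a tower. Rules 3–5 connect the towers, the lanes, and the leader. So every round is connected.

**Flooding in lanes and stacks.** We call a cell *informed* if all its current agents are. Let $H\doteq2L+1$, so that every lane and stack has fewer than $2^H$ cells. In a lane, an informed cell informs the root within $H$ rounds. An informed root informs all cells currently in the lane within $H$ rounds. For stacks, we have the following.

*Claim.* If a stack holds an informed reservoir and does not become empty in the next $2H$ rounds, then all its reservoirs are informed at the end of these rounds.

To see this, note that the least informed position at least halves in every round until it is 1. This includes a round in which that reservoir leaves, because rule 1 still joins it to the stack. So the bottom reservoir, which never leaves, is informed within $H$ rounds. By induction on $b$, all occupied positions below $2^{b+1}$ are informed $b$ rounds later. Indeed, the reservoir in position $r\ge2$ at the end of a round was joined in that round to the reservoir already in position $\lfloor r/2\rfloor$. This proves the claim.

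**Dynamic diameter.** We show that flooding finishes within $CL$ rounds, for an absolute constant $C$, provided that these rounds lie in $\{1,\dots,N\}$.

*Step 1: some lane cell or reservoir becomes informed.* The leader informs a root in one round. A lane cell has at most 16 agents and is connected in every round, so one informed agent informs it within 15 rounds.

Suppose the source is in a reservoir. If an informed agent leaves in a piece, the lane case applies. As long as none does, the expander informs at least $\alpha\min(I,U)$ new agents per round, where $I$ and $U$ count the informed and uninformed agents of the reservoir. The reservoir has $O(2^L)$ agents, so this step takes $O(L)$ rounds.

*Step 2: some reservoir is informed at the end of a round in which it is active.* An informed lane cell achieves this within $H+1$ rounds, through the root and rule 3.

Now consider an informed reservoir. If it is active in the next $2H+1$ rounds, we are done. Otherwise its stack stays nonempty, and by the claim the whole stack is informed after $2H$ rounds. The next active reservoir on that floor either belongs to this stack or is joined to it.

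*Step 3: both summits and both roots become informed.* By rule 2, the reservoir from Step 2 informs the active reservoir one floor higher in the next round. Repeating this informs the summit within $L$ rounds. By rule 4, the summit informs the root of the $v$-lane. By rules 3 and 2, that root informs the other summit within $L+1$ rounds, and the other summit informs the other root.

*Step 4: all reservoirs become informed.* Suppose that, from round $r$ on, the active reservoir on floor $i+1$ is always informed before its round. By rule 2, the same holds on floor $i$ from round $r+1$ on. This property now holds for the summits, so after $L$ more rounds it holds on every floor.

Take any reservoir $R$. If it is active in the following $2H+1$ rounds, it is informed. Otherwise its stack stays nonempty. In the first of these rounds, the active reservoir informs a member of that stack by rule 1. The claim then shows that $R$ is informed.

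*Step 5: everyone becomes informed.* All pieces created from now on are informed already. The roots inform the earlier pieces and the leader within $H$ rounds.

This proves the bound $CL$. Finally, a flood that starts too late to fit into the first $N$ rounds reaches round $N+1$ within $CL$ rounds. It then finishes on the binary tree in $O(L)$ further rounds. So the dynamic diameter is $O(L)$.

Lemma 2, applied with the largest $L$ for which $24k+1\le n$, gives the lower bound $\Omega(n/\log n)$. ∎
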